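\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\Id}{\bm I}
\newcommand{\Ex}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\def\hat{\widehat}
\def\tilde{\widetilde}

\title{The Price of Unknown Dependence in Collaborative Analysis\\ of Many A/B Testing Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A/B tests that share users can lend precision to one another. The best linear way to do so depends on the covariance of their outcomes, and on a large platform most pairs of experiments may share one user or none. We determine what it costs not to know this covariance. We allow any number of independently randomized experiments, any fixed participation pattern, and an unstructured covariance matrix. We assume bounded means, variances and kurtosis, a lower bound on the eigenvalues, and no effect of a treatment on the mean outcome of another experiment. The cost is the relative excess of mean squared error over the oracle generalized least squares bound, averaged over experiments. When the mean experiment size diverges, we give a necessary and sufficient condition on the pattern for the minimax cost to vanish: for most observations, the experiment must have many more users than the user has experiments. No pair of experiments needs a large overlap. Under a further moment condition, we find the minimax cost of every pattern in terms of a combinatorial overlap index, up to one logarithmic factor and an additive term of the order of the inverse mean experiment size. The logarithm is absent when the indices are comparable. The upper bounds are attained by exactly unbiased estimators computed by convex programming.
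\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A user of an online platform may take part in hundreds of experiments at once \citep{gupta}. Outcomes of the same user are correlated, so each experiment carries information about the noise in the others. \citet{zkd} turned this observation into a method called \emph{collaborative analysis}. For two partially overlapping experiments with a common additive user effect and known variance components, their estimators are asymptotically best linear unbiased. They left the extension to many experiments for future work, and they examined other forms of dependence by simulation.

With many experiments, a single user effect is hard to defend. Outcomes on search, billing and notifications reflect different traits of a user, and their correlations can have either sign. If the covariance of $K$ experiments is left unstructured, however, there are $K(K+1)/2$ nuisance parameters. Each user may also have a different set of experiments, and so require the inverse of a different submatrix.

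Consider, for example, a $d$-regular graph whose vertices are experiments and whose edges are users. Every covariance that matters is observed in exactly one user, so collaboration appears hopeless without a model. We show that it is not. The oracle variance can be attained with an average relative excess of order $d^{-1/2}$, however large $K$ is, and this order is optimal. The only link between the unknown covariances is that they belong to one positive definite matrix. Our aim is to answer the same question for every participation pattern.

\subsection{Related Literature}

The closest work after \citet{zkd} is that of \citet{fisher}. They study the design of $K$ experiments in which every subject takes part, under a common random effect with given variance components. Our benchmark reduces to the variance bound in their Theorem 2 in that case. \citet{hosseini} allows arbitrary overlap but addresses interactions between treatments. Variance reduction by pre-experiment covariates is treated by \citet{cuped}.

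Our model is a system of seemingly unrelated regressions \citep{zellner} with unequal samples \citep{schmidt}. Efficiency with incomplete observations of fixed dimension is studied by \citet{rrz} and \citet{berrett}. Guarantees for high-dimensional covariance estimation with missing entries, such as those of \citet{lounici} and \citet{caizhang}, rest on repeated joint observation of each pair of variables. They do not cover the example above.

Several of our tools are borrowed. It is known from max-norm matrix completion that a bounded positive semidefinite matrix can be learned, on average, from a number of entries linear in its dimension \citep{srebro,hazan,caizhou}. Square-root rates also arise there. \citet{christiano} obtained optimal regret for such problems with a log-determinant regularizer; see also \citet{moridomi}. We use that regularizer within the standard analysis of mirror descent \citep{beck}, together with cross-fitting \citep{dml}. The lower bound follows the method of van Trees \citep{gill}. The completion results concern individual entries. Here we need inverses of submatrices of unbounded size and condition number, at a rate that adapts to the pattern. To our knowledge, neither the efficiency criterion nor the pattern-specific rate below was previously known.

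\subsection{Our Contribution and Paper Outline}

Suppose that user $i$ is in $m_i$ experiments, that experiment $k$ has $n_k$ users, and that there are $N$ observations $(i,k)$ in all. Put
\begin{equation}\label{eq:theta}
\theta=\frac1N\sum_{(i,k)}\min\Big\{1,\frac{m_i}{n_k}\Big\}.
\end{equation}
Under the randomization, boundedness and eigenvalue conditions of Assumption \ref{as:1}, and when $N/K\to\infty$, Theorem \ref{th:1} shows that the oracle variance is uniformly attainable on average if and only if $\theta\to0$.

Theorem \ref{th:2} gives the rate under the additional moment condition of Assumption \ref{as:2}. We attach an integer $h_k$ to each experiment. The minimax excess is of order $\sum_kh_k/N$, up to a factor $\log(2+\max_kh_k)$ and an additive $O(K/N)$. For regular patterns with equal nonzero overlaps and $h_k$ above an absolute constant, the rate is exact up to constants.

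Section \ref{sec:2} gives the model and the estimators. Section \ref{sec:3} gives the lower bound and the two theorems. Section \ref{sec:4} works out regular patterns, and Section \ref{sec:5} discusses limitations. The proofs for Sections \ref{sec:2} and \ref{sec:3} are in the Appendix.

\section{Collaborative Analysis of Many Overlapping A/B Tests}\label{sec:2}

There are $n$ users and $K$ experiments. User $i$ takes part in a fixed nonempty set $S_i$ of $m_i$ experiments. Experiment $k$ has the nonempty set $U_k=\{i:k\in S_i\}$ of $n_k$ users. For $k\in S_i$ we observe a treatment $x_{ik}\in\{-1,1\}$ and an outcome
\begin{equation}\label{eq:model}
y_{ik}=\alpha_k+x_{ik}\beta_k+e_{ik}.
\end{equation}
Write $x_i,e_i$ for the vectors indexed by $S_i$, and $M_S$ for the principal submatrix of $M$ on $S$. Fix a known constant $L\ge3$, and let $\mathcal C$ be the set of symmetric $K\times K$ matrices $\Gamma\succeq\Id$ with all $\Gamma_{kk}\le L$. Throughout, $C$ denotes constants depending only on $L$, and $c$ denotes positive absolute constants.

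\begin{assumption}\label{as:1}
The pairs $(x_i,e_i)$ are independent across users. The entries of $x_i$ are independent fair signs, and $\E(e_i\mid x_i)=0$. There is an unknown $\Sigma\in\mathcal C$ with $\E e_ie_i^\top=\Sigma_{S_i}$ for all $i$. Also $|\alpha_k|,|\beta_k|\le L$, and $\E(a^\top e_i)^4\le L(a^\top\Sigma_{S_i}a)^2$ for all vectors $a$.
\end{assumption}

\begin{assumption}\label{as:2}
$\Var(e_i^\top Me_i)\le L\tr\{(M\Sigma_{S_i})^2\}$ for every $i$ and every symmetric $M$.
\end{assumption}

\noindent\emph{Remark 1.} The errors need not be independent of the treatments, so binary and count outcomes are allowed. The condition $\Sigma\succeq\Id$ says that, in suitable units, each outcome has some noise of its own. The largest eigenvalue of $\Sigma$ may be of order $K$. Both moment conditions hold when $e_i$ is a linear image of independent centered variables with kurtosis at most $L$. This covers Gaussian errors, and the user-effect model when its components have bounded kurtosis.

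\subsection{Analysis of Overlapping A/B Tests}

\paragraph{Single Analysis:} The estimator $\hat\beta^s_k=n_k^{-1}\sum_{i\in U_k}x_{ik}y_{ik}$ is unbiased. Its variance is $(\Sigma_{kk}+\alpha_k^2)/n_k$, and it would be $\Sigma_{kk}/n_k$ if the intercept were removed.

\paragraph{Oracle Analysis:} Let
\[
\Omega_i=(\Sigma_{S_i})^{-1},\qquad \I_k=\sum_{i\in U_k}(\Omega_i)_{kk},\qquad O_k=\I_k^{-1}\sum_{i\in U_k}x_{ik}(\Omega_ie_i)_k .
\]
Then $O_k$ is the error of the generalized least squares estimator of $\beta_k$ when $\Sigma$ and all other parameters are known. Its variance is $1/\I_k$, and $n_k/\Sigma_{kk}\le\I_k\le n_k$. When the errors are independent of the treatments, the Gauss--Markov theorem shows that no linear unbiased estimator does better under any assignment. For two experiments with a common user effect, $1/\I_k$ is the variance obtained by \citet{zkd}. We measure an estimator by its \emph{excess}
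\[
\Ex(\hat\beta)=\sum_{k=1}^K\frac{n_k}{N}\Big\{\I_k\,\E(\hat\beta_k-\beta_k)^2-1\Big\}.
\]

\paragraph{The Overlap Index:} The \emph{side observations} of experiment $k$ are the pairs $(i,l)$ with $i\in U_k$ and $l\in S_i\setminus\{k\}$. Call a set of them \emph{$r$-spread} if no user and no experiment occurs in it more than $r$ times. Let $F_k(r)$ be the largest size of such a set, which is the value of a maximum flow problem. The \emph{overlap index} is
\begin{equation}\label{eq:h}
h_k=\max\{r\in\{0,1,2,\dots\}:F_k(r)\ge r^2\}.
\end{equation}

When learning $\Sigma$, we set aside some observations, as the next lemma describes. The choice depends only on the participation pattern.

\begin{lemma}\label{lem:plan}
Consider either of the choices
\[
\text{\rm(A)}\quad q_k=\Big\lceil\Big(\sum_{i\in U_k}\min\{m_i,n_k\}\Big)^{1/2}\Big\rceil,\qquad\qquad\text{\rm(B)}\quad q_k=h_k+1,
\]
and put $Q=\sum_kq_k$. Then $1\le q_k\le2n_k$, and there are sets $S_i'\subseteq S_i$ with the following properties, where $n_{kl}=\#\{i:k,l\in S_i'\}$.
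\begin{itemize}
\item[(i)] For each $k$, at most $q_k$ users have $k\in S_i\setminus S_i'$. If $k\in S_i'$, then $m_i\le2q_k$.
\item[(ii)] For each $k$, $\sum_ln_{kl}/(n_{kl}+q_k)\le2q_k$.
\item[(iii)] Under {\rm(A)}, $\sum_ln_{kl}\le2q_k^2$ for each $k$, and $Q\le2N\sqrt\theta$.
\end{itemize}
\end{lemma}

\paragraph{Proposed Collaborative Analysis:} Fix choice (A) or (B). Let $\rho_k$ be the power of two in $[q_k,2q_k)$, and put
\[
J_\rho=\{k:\rho_k\ge\rho\},\qquad \rho_{kl}=\min\{\rho_k,\rho_l\},\qquad \rho_S=\min_{k\in S}\rho_k,\qquad w_{kl}=n_{kl}\bm1\{n_{kl}\ge\rho_{kl}\}.
\]
Sums over $\rho$ run over $1,2,4,\dots$, and empty submatrices contribute zero. Let $\gamma$ be a sufficiently large constant depending only on $L$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product.

\begin{itemize}
\item[\bf Step 1.] Assign the users independently and uniformly to three folds. Run Steps 2--4 three times, rotating the roles of \emph{pilot}, \emph{training} and \emph{evaluation} fold.

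\item[\bf Step 2.] Sum $3y_{ik}/n_k$ and $3x_{ik}y_{ik}/n_k$ over the pilot users in $U_k$, and clip the results to $[-L,L]$. Call them $\tilde\alpha_k$ and $\tilde\beta_k$. Put $\tilde e_{ik}=y_{ik}-\tilde\alpha_k-x_{ik}\tilde\beta_k$. When $w_{kl}>0$, put
\[
\tilde\Sigma_{kl}=\frac3{n_{kl}}\sum_{i\text{ pilot}:\ k,l\in S_i'}y_{ik}y_{il}-\tilde\alpha_k\tilde\alpha_l-\bm1\{k=l\}\tilde\beta_k^2 .
\]

\item[\bf Step 3.] Define the strictly convex function
\[
R(\Gamma)=-\gamma\sum_\rho\rho\log\det\Gamma_{J_\rho}+\frac12\sum_{k,l}w_{kl}(\Gamma_{kl}-\tilde\Sigma_{kl})^2
\]
and its divergence $D(\Gamma',\Gamma)=R(\Gamma')-R(\Gamma)-\langle\nabla R(\Gamma),\Gamma'-\Gamma\rangle$. Start at $\Gamma^{(1)}=\arg\min_{\mathcal C}R$ and visit the users in order. At user $i$, write $\Gamma=\Gamma^{(i)}$, $S=S_i'$ and $P_i=(\Gamma_S)^{-1}$. If $i$ is a training user and $S\ne\emptyset$, form
\[
G=P_i\tilde e_{i,S}\tilde e_{i,S}^\top P_i-P_i .
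\]
Let $\|\cdot\|_*$ be the dual of the following norm on symmetric matrices indexed by $S$:
\begin{equation}\label{eq:norm}
\|\Delta\|^2=\gamma\sum_{\rho\ge\rho_S}\rho\,\big\|\Gamma_{S\cap J_\rho}^{-1/2}\Delta_{S\cap J_\rho}\Gamma_{S\cap J_\rho}^{-1/2}\big\|_F^2+\sum_{k,l\in S}w_{kl}\Delta_{kl}^2 .
\end{equation}
If $\|G\|_*^2\le\gamma\rho_S/16$, set
\[
\Gamma^{(i+1)}=\arg\max_{\Gamma'\in\mathcal C}\{\langle G,\Gamma'_S\rangle-D(\Gamma',\Gamma)\}.
\]
In all other cases set $\Gamma^{(i+1)}=\Gamma^{(i)}$.

\item[\bf Step 4.] For an evaluation user $i$, let $W_i$ be block diagonal, equal to $P_i$ on $S_i'$ and to the identity on $S_i\setminus S_i'$. Let $U_k^f$ be the part of $U_k$ in the evaluation fold $f$. Put $\hat\I_k^f=\sum_{i\in U_k^f}(W_i)_{kk}$ and, when $U_k^f\neq\emptyset$,
\[
\hat\beta_k^f=\tilde\beta_k+\frac1{\hat\I_k^f}\sum_{i\in U_k^f}x_{ik}(W_i\tilde e_i)_k .
\]

\item[\bf Step 5.] If every fold contains at least $n_k/6$ users of $U_k$, report $\hat\beta_k^c=\frac13\sum_f\hat\beta_k^f$. Otherwise report $\hat\beta_k^c=\hat\beta_k^s$. The standard error is $\hat\I_k^{-1/2}$, where $\hat\I_k=\sum_f\hat\I_k^f$.
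\end{itemize}

The quadratic part of $R$ ties frequently observed pairs to their direct estimates. The log-determinants pass information to the remaining pairs, and their nesting gives each experiment its own learning rate.

\subsection{Properties of the Collaborative Estimators}

\begin{proposition}\label{prop:upper}
Use choice {\rm(A)} under Assumption \ref{as:1}, or choice {\rm(B)} under Assumptions \ref{as:1} and \ref{as:2}. For every participation pattern:
\begin{itemize}
\item[(i)] Each $\hat\beta_k^c$ is unbiased, and $\I_k\Var(\hat\beta_k^c)-1=\I_k\E(\hat\beta_k^c-\beta_k-O_k)^2$.
\item[(ii)] $\Ex(\hat\beta^c)\le CQ/N$.
\item[(iii)] With $\Phi$ the standard normal distribution function,
\[
\sum_k\frac{n_k}N\sup_t\Big|\mathbb P\big\{\hat\I_k^{1/2}(\hat\beta_k^c-\beta_k)\le t\big\}-\Phi(t)\Big|\le C(Q/N)^{1/4}.
\]
\end{itemize}
\end{proposition}

The proof is in Appendices \ref{app:learn} and \ref{app:upper}. By (i), every term of $\Ex(\hat\beta^c)$ is nonnegative. Hence the experiments with $\Var(\hat\beta_k^c)>(1+\varepsilon)/\I_k$ hold at most a fraction $CQ/(N\varepsilon)$ of the observations.

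\section{The Price of Unknown Dependence}\label{sec:3}

We next bound the excess of all estimators, including biased and nonlinear ones. A \emph{Gaussian model} is one satisfying Assumption \ref{as:1} in which $e_i$ is Gaussian and independent of $x_i$. It also satisfies Assumption \ref{as:2}.

\begin{proposition}\label{prop:lower}
Partition the experiments into groups and give each group a positive integer. Let $r_k$ be the integer of the group of $k$. Let $F_k^\circ$ be the largest size of an $r_k$-spread set of side observations of $k$ that uses only experiments of that group. Then every estimator satisfies
\[
\sup_{\text{\rm Gaussian models}}\Ex(\hat\beta)\ \ge\ \frac cN\sum_k\min\Big\{r_k,\frac{F_k^\circ}{r_k}\Big\}-\frac{20K}N .
\]
\end{proposition}

The proof is in Appendix \ref{app:lower}. Let $\Ex_1^*$ be the minimax excess $\inf_{\hat\beta}\sup\Ex(\hat\beta)$ over models satisfying Assumption \ref{as:1}. Let $\Ex_2^*$ be the minimax excess over models satisfying both assumptions.

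\begin{theorem}\label{th:1}
For every participation pattern, with $\theta$ as in \eqref{eq:theta},
\[
c\,\theta^3-21K/N\ \le\ \Ex_2^*\ \le\ \Ex_1^*\ \le\ C\sqrt\theta .
\]
Hence, along any sequence of patterns with $L$ fixed and $N/K\to\infty$, each of $\Ex_1^*$ and $\Ex_2^*$ tends to zero if and only if $\theta\to0$.
\end{theorem}

\begin{theorem}\label{th:2}
For every participation pattern, with $h_k$ as in \eqref{eq:h},
\[
\frac{c}{\log(2+\max_kh_k)}\cdot\frac{\sum_kh_k}N-\frac{20K}N\ \le\ \Ex_2^*\ \le\ C\,\frac{\sum_kh_k+K}N .
\]
Moreover, $\Ex_2^*\ge\big(c\,r\,\#\{k:h_k\ge r\}-20K\big)/N$ for every integer $r\ge1$. In particular, the logarithm can be replaced by a constant when the $h_k$ are within a fixed factor of one another.
\end{theorem}

Both theorems are proved in Appendix \ref{app:thm}. Whether the oracle can be matched depends only on the counts $m_i$ and $n_k$ attached to each observation. The speed of approach also depends on how the overlaps are arranged.

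\section{Case Study: Regular Patterns}\label{sec:4}

Suppose that every user is in $m\ge2$ experiments and every experiment has $d$ users. Then $\theta=\min\{1,m/d\}=\min\{1,K/n\}$. As $d\to\infty$, the oracle is attainable exactly when $K=o(n)$, whichever experiments overlap. With equal overlaps the rate is explicit.

\begin{corollary}
Suppose also that any two experiments share either $0$ or $\lambda$ users, so that each overlaps $g=d(m-1)/\lambda$ others. Then every $h_k$ equals $h=\min\{d,g,\lfloor\sqrt{d(m-1)}\rfloor\}$. If $h$ exceeds an absolute constant, then, up to factors depending only on $L$,
\[
\Ex_2^*\asymp\min\Big\{1,\ \frac gd,\ \sqrt{\frac md}\Big\}.
\]
\end{corollary}

\noindent\emph{Proof.} The side observations of $k$ form a bipartite graph with $d$ users of degree $m-1$ and $g$ experiments of degree $\lambda$. By K\H onig's edge-coloring theorem, a bipartite graph of maximum degree $b$ is a disjoint union of $b$ matchings. Keeping the $r$ largest matchings, or all of them if there are fewer, gives $F_k(r)\ge\min\{d(m-1),rd,rg\}$. The reverse inequality follows from the definition. This gives $h$, and Theorem \ref{th:2} gives $(ch-20)/d\le\Ex_2^*\le C(h+1)/d$. \hfill$\square$

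\medskip
For $n\ge K$, the two extremes are as follows. If every user is in every experiment, the rate is $K/n$. If two experiments share at most one user, the rate is $\sqrt{K/n}$. The second case contains the example of the Introduction. It also shows that the bound $C\sqrt\theta$ in Theorem \ref{th:1} cannot be improved as a function of $\theta$.

\section{Conclusion and Discussion}\label{sec:5}

Under Assumption \ref{as:1}, collaborative analysis needs neither a structural model for the covariance nor large pairwise overlaps. The quantity $\theta$ decides whether the oracle can be matched. Under Assumption \ref{as:2}, the overlap index measures the shortfall. Both can be computed before any outcome is seen.

The efficiency and coverage guarantees are averages, and they do not certify a particular experiment. Participation is taken as fixed, all users share one $\Sigma$, and a treatment may not shift the mean outcome of another experiment. The benchmark is linear, so it may be possible to beat it when the errors are non-Gaussian or their covariance varies with the treatments. Each user requires at most one convex program in a $K\times K$ matrix, which is far more work than the closed form of \citet{zkd}. We have not optimized constants or studied numerical performance. The logarithmic gap in Theorem \ref{th:2} remains open for patterns whose indices span many scales.

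\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:plan}}

Under (A) we have $1\le q_k\le n_k$. Remove $k$ from $S_i$ when $m_i>2q_k$. Each such user contributes at least $q_k$ to $\sum_{i\in U_k}\min\{m_i,n_k\}\le q_k^2$, which proves (i). Every remaining user has $m_i\le2\min\{m_i,n_k\}$. Hence $\sum_ln_{kl}\le2q_k^2$, which also gives (ii). The Cauchy--Schwarz inequality gives $Q\le K+N\sqrt\theta$, and $K\le N\theta\le N\sqrt\theta$ because $m_i\ge1$.

Under (B), $F_k(r)\le rn_k$ gives $h_k\le n_k$. Fix $k$, write $q=q_k$, and take a largest $q$-spread set $E$. Then $|E|<q^2$. Call a user or an experiment \emph{saturated} if it occurs $q$ times in $E$. There are fewer than $q$ of each kind. Remove $k$ from $S_i$ for the saturated users. By maximality, $E$ contains every side observation whose user and experiment are both unsaturated. An unsaturated user therefore has $m_i\le1+2(q-1)$, which proves (i). In (ii), the index $l=k$ and the saturated experiments contribute at most $q$ together. The others contribute at most $|E|/q<q$. \hfill$\square$

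\subsection{Accuracy of the Learned Covariance}\label{app:learn}

Fix one rotation. Put $A_i=P_i^{1/2}\Sigma_{S_i'}P_i^{1/2}$ and $\ell_i=\|A_i-\Id\|_F^2$, with $\ell_i=0$ if $S_i'=\emptyset$.

\begin{lemma}\label{lem:learn}
Under the conditions of Proposition \ref{prop:upper}, $\E\sum_{i\ \mathrm{evaluation}}\ell_i\le CQ$.
\end{lemma}

\noindent\emph{Proof.} We assume $\gamma\ge\max\{32,L^2\}$. Until $\gamma$ is fixed in part 5, no constant depends on it. We repeatedly use $\E|Me_i|^4\le L(\E|Me_i|^2)^2$, which holds for every matrix $M$ by Assumption \ref{as:1} and Minkowski's inequality.

\paragraph{1. The pilot.} Let $\xi_k=|\tilde\alpha_k-\alpha_k|+|\tilde\beta_k-\beta_k|\le4L$. Before clipping, $\tilde\alpha_k$ and $\tilde\beta_k$ are unbiased averages of $n_k$ independent variables with bounded fourth moments. Also $\E y_{ik}y_{il}=\alpha_k\alpha_l+\bm1\{k=l\}\beta_k^2+\Sigma_{kl}$ and $n_{kl}\le\min\{n_k,n_l\}$. Therefore
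\begin{equation}\label{eq:pilot}
\E\xi_k^2\le C/n_k,\qquad \E\xi_k^4\le C/n_k^2,\qquad \E(\tilde\Sigma_{kl}-\Sigma_{kl})^2\le C/n_{kl}.
\end{equation}
Put $a_i^2=\sum_{k\in S_i'}\xi_k^2$ and $\delta_i=a_i^2+a_i^4$. Since $|S_i'|\le4n_k$ for $k\in S_i'$, we have $a_i^4\le4\sum_{k\in S_i'}n_k\xi_k^4$. Hence $\sum_i\E\delta_i\le CK$.

Let $\mathcal F_i$ be generated by the set of pilot users, their data, and the labels and data of users before $i$. In parts 2--5 we condition on $\mathcal F_i$ and on $i$ being a training user with $S=S_i'\neq\emptyset$. We drop the index $i$ and write $m=|S|\le2\rho_S$.

\paragraph{2. One update.} Let $\Gamma^+$ be the next iterate and $X=\langle G,(\Sigma-\Gamma)_S\rangle$. Put $s=(\gamma\rho_S)^{1/2}$, and let $\mathcal A=\{\|G\|_*\le s/4\}$ be the event that an update is made. We claim
\begin{equation}\label{eq:step}
X\bm1_{\mathcal A}\le D(\Sigma,\Gamma)-D(\Sigma,\Gamma^+)+\|G\|_*^2 .
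\end{equation}
This is trivial off $\mathcal A$. On $\mathcal A$, put $\Delta=(\Gamma^+-\Gamma)_S$ and $u=\|\Delta\|$. The first-order condition for $\Gamma^+$, tested at $\Sigma\in\mathcal C$, gives
\[
X\le D(\Sigma,\Gamma)-D(\Sigma,\Gamma^+)+\|G\|_*u-D(\Gamma^+,\Gamma).
\]
The divergence of $-\log\det$ is twice the Kullback--Leibler divergence of two centered Gaussian laws. It therefore does not increase when $J_\rho$ is replaced by $J=S\cap J_\rho$. On $J$ it equals $\sum_j\{t_j-\log(1+t_j)\}$, where the $t_j$ are the eigenvalues of $\Gamma_J^{-1/2}\Delta_J\Gamma_J^{-1/2}$. For $\rho\ge\rho_S$ we have $|t_j|\le u/s$. Since $t-\log(1+t)\ge t^2/\{2(1+|t|)\}$ for $t>-1$,
\[
D(\Gamma^+,\Gamma)\ge\frac{u^2}{2(1+u/s)} .
\]
If $u\le s$, then $\|G\|_*u-D(\Gamma^+,\Gamma)\le\|G\|_*u-u^2/4\le\|G\|_*^2$. If $u>s$, then $D(\Gamma^+,\Gamma)\ge su/4\ge\|G\|_*u$. This proves \eqref{eq:step}.

\paragraph{3. Moments of $X$.} Put $\zeta=P^{1/2}e_S$, $b=P^{1/2}(\tilde e-e)_S$, $z=\zeta+b$ and $Z=zz^\top-\Id$. Then $G=P^{1/2}ZP^{1/2}$ and $\E\zeta\zeta^\top=A$. Because $P\preceq\Id$, we have $\tr A\le Lm$ and $|b|^2\le a^2\le16L^2m$. The vector $b$ is a function of the user's treatments, so $\E(\zeta\mid b)=0$. Now
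\[
X=\langle Z,A-\Id\rangle=\ell+\big\{\zeta^\top(A-\Id)\zeta-\tr(A-\Id)A\big\}+2b^\top(A-\Id)\zeta+b^\top(A-\Id)b .
\]
The two middle terms have mean zero. If $\mu_j$ are the eigenvalues of $A$, the first of them has $L^2$ norm at most $\sqrt L\sum_j|\mu_j-1|\mu_j\le\sqrt L(\ell+\sqrt{m\ell})$. The second has $L^2$ norm at most $2a\{\ell(1+\sqrt\ell)\}^{1/2}\le2\ell+\delta$. The last term is at most $a^2\sqrt\ell\le\ell/4+\delta$ in absolute value. Hence
\begin{equation}\label{eq:X}
\E X\ge\tfrac34\ell-\delta,\qquad(\E X^2)^{1/2}\le C(\ell+\delta+\sqrt{m\ell}).
\end{equation}

\paragraph{4. The size of $G$.} Let $v=\sum_{k,l\in S}1/\rho_{kl}$ under (A), and $v=\sum_{k,l\in S}1/(w_{kl}+\rho_{kl})$ under (B). We claim
\begin{equation}\label{eq:G}
\E\|G\|_*^2\le Cv+C(\ell+\delta)/\gamma .
\end{equation}
The term $\rho=\rho_S$ of \eqref{eq:norm} shows that, for every symmetric $M$,
\begin{equation}\label{eq:crude}
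\|P^{1/2}MP^{1/2}\|_*^2\le\|M\|_F^2/(\gamma\rho_S).
\end{equation}
Let $\Pi$ be the spectral projection of $A$ onto its eigenvalues at most $2$. Put $\zeta_0=\Pi\zeta$, $Z_0=\zeta_0\zeta_0^\top-\Pi A$ and $G_0=P^{1/2}Z_0P^{1/2}$. We have $\|\Pi A-\Id\|_F^2\le\ell$ and $\E|\zeta-\zeta_0|^2=\sum_{\mu_j>2}\mu_j\le2\ell$. Also
\[
\|Z-Z_0\|_F\le\sqrt\ell+|z-\zeta_0|\,(|z|+|\zeta_0|).
\]
The Cauchy--Schwarz inequality and the fourth moment bound give $\E\|Z-Z_0\|_F^2\le Cm(\ell+\delta)$. By \eqref{eq:crude} and $m\le2\rho_S$, it follows that $\E\|G-G_0\|_*^2\le C(\ell+\delta)/\gamma$. It remains to prove $\E\|G_0\|_*^2\le4Lv$.

Under (A), order $S$ by decreasing $\rho_k$ and write $\Gamma_S=TT^\top$ with $T$ lower triangular. For symmetric $\Delta$ put $\Delta'=T^{-1}\Delta T^{-\top}$. Each $J=S\cap J_\rho$ is an initial segment, so $\|\Delta'_J\|_F=\|\Gamma_J^{-1/2}\Delta_J\Gamma_J^{-1/2}\|_F$. Thus $\|\Delta\|^2\ge\sum_{k,l}\rho_{kl}(\Delta'_{kl})^2$, and by duality
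\[
\|G_0\|_*^2\le\sum_{k,l}(T^\top G_0T)_{kl}^2/\rho_{kl}.
\]
The matrix $T^\top P^{1/2}$ is orthogonal. So $T^\top G_0T=\omega\omega^\top-\E\omega\omega^\top$, where $\omega=T^\top P^{1/2}\zeta_0$ has covariance at most $2\Id$. Each entry has second moment at most $4L$, as required.

Under (B), Assumption \ref{as:2} gives, for every symmetric $\Delta$,
\[
\E\langle G_0,\Delta\rangle^2\le L\big\|(\Pi A)^{1/2}P^{1/2}\Delta P^{1/2}(\Pi A)^{1/2}\big\|_F^2\le4L\|\Delta\|_F^2 .
\]
Write $\|\Delta\|^2=\langle\Delta,\mathcal Q\Delta\rangle$ with $\mathcal Q$ a positive definite operator on symmetric matrices. Then $\E\|G_0\|_*^2\le4L\tr\mathcal Q^{-1}$. For $J=S\cap J_{\rho_{kl}}$ we have $\Delta_{kl}^2\le\Gamma_{kk}\Gamma_{ll}\|\Gamma_J^{-1/2}\Delta_J\Gamma_J^{-1/2}\|_F^2$. Since $\gamma\ge L^2$, this gives $(w_{kl}+\rho_{kl})\Delta_{kl}^2\le\|\Delta\|^2$. The trace of $\mathcal Q^{-1}$ is the sum of the squared dual norms of the functionals $\Delta_{kk}$ and $\sqrt2\Delta_{kl}$, $k<l$. It is therefore at most $v$. This proves \eqref{eq:G}.

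\paragraph{5. Skipped updates.} Let $p=\mathbb P(\mathcal A^c)$. By \eqref{eq:crude}, $\|Z\|_F>\gamma m/8$ on $\mathcal A^c$. As $\E\|Z\|_F\le Cm$, we get $p\le C/\gamma$. Markov's inequality also gives $mp\le32\,\E\|G\|_*^2/\gamma\le\E\|G\|_*^2$. By \eqref{eq:X},
\[
|\E X\bm1_{\mathcal A^c}|\le C\sqrt p\,(\ell+\delta+\sqrt{m\ell})\le(C\gamma^{-1/2}+\tfrac18)\ell+C\delta+C\,\E\|G\|_*^2 .
\]
Combine this with \eqref{eq:step}, \eqref{eq:X} and \eqref{eq:G}, and fix $\gamma$ large enough in terms of $L$. We obtain
\begin{equation}\label{eq:drift}
\tfrac12\ell\le\E\{D(\Sigma,\Gamma)-D(\Sigma,\Gamma^+)\}+C(v+\delta).
\end{equation}

\paragraph{6. Summation.} By symmetry and Lemma \ref{lem:plan}(ii), $\sum_{k,l}n_{kl}/(n_{kl}+\rho_{kl})\le4Q$. So at most $8Q$ ordered pairs have $w_{kl}>0$. Under (B), the inequality $w_{kl}+\rho_{kl}\ge(n_{kl}+\rho_{kl})/2$ gives $\sum_iv_i\le8Q$. Under (A), Lemma \ref{lem:plan}(iii) gives $\sum_iv_i\le4Q$.

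On $\mathcal C$ we have $0\le\log\det\Gamma_J\le|J|\log L$ by Hadamard's inequality, and $\sum_\rho\rho|J_\rho|\le2\sum_k\rho_k\le4Q$. The optimality of $\Gamma^{(1)}$ and \eqref{eq:pilot} now give
\[
\E D(\Sigma,\Gamma^{(1)})\le\E\{R(\Sigma)-R(\Gamma^{(1)})\}\le CQ .
\]
Sum \eqref{eq:drift} over the training users and take expectations. Since $K\le Q$, we get $\E\sum_{i\ \mathrm{training}}\ell_i\le CQ$. Finally, $\ell_i$ is $\mathcal F_i$-measurable, and given $\mathcal F_i$ a user outside the pilot is equally likely to be a training or an evaluation user. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Each user is evaluated in exactly one rotation. This defines $W_i$ for all $i$, with $0\prec W_i\preceq\Id$ and $(W_i)_{kk}\ge1/L$. Using the pilot of that rotation, put
\[
b_{ik}=(W_i)_{kk}(\alpha_k-\tilde\alpha_k)+\sum_{l\in S_i\setminus\{k\}}(W_i)_{kl}\{\alpha_l-\tilde\alpha_l+x_{il}(\beta_l-\tilde\beta_l)\}.
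\]
This does not involve $x_{ik}$, and $\sum_{k\in S_i}b_{ik}^2\le4\sum_{k\in S_i}\xi_k^2$. Substitution gives
\begin{equation}\label{eq:err}
\hat\beta_k^f-\beta_k=\frac1{\hat\I_k^f}\sum_{i\in U_k^f}x_{ik}\{(W_ie_i)_k+b_{ik}\}.
\end{equation}

\paragraph{Part (i).} Let $\mathcal G_f$ be generated by all fold labels and the data outside fold $f$. Given $\mathcal G_f$, the matrices $W_i$ of that fold are fixed, and the summands in \eqref{eq:err} are independent with mean zero. The $i$th summand has covariance $(\Omega_i\Sigma_{S_i}W_i)_{kk}=(W_i)_{kk}$ with $x_{ik}(\Omega_ie_i)_k$. So $\hat\beta_k^f$ is conditionally unbiased and $\E\{O_k(\hat\beta_k^f-\beta_k)\mid\mathcal G_f\}=1/\I_k$. The same two facts hold for $\hat\beta_k^s$ given the labels. The choice in Step 5 depends only on the labels, and $\E O_k^2=1/\I_k$. This proves (i).

\paragraph{Part (ii).} Put $\Lambda_k=\sum_{i\in U_k}\E\big[\{(W_i-\Omega_i)e_i\}_k^2+b_{ik}^2\big]$. We first show
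\begin{equation}\label{eq:Lambda}
\sum_k\Lambda_k\le CQ .
\end{equation}
Condition on $W_i$. Let $t_i=|S_i\setminus S_i'|$ and $P^*=(\Sigma_{S_i'})^{-1}$, and extend matrices by zeros to $S_i$. Then
\[
W_i-\Omega_i=(P_i-P^*)+(P^*-\Omega_i)+\Id_{S_i\setminus S_i'}.
\]
Since $P^*=P_i^{1/2}A_i^{-1}P_i^{1/2}\preceq\Id$, we have
\[
\E|(P_i-P^*)e_i|^2=\|(A_i-\Id)A_i^{-1/2}P_i^{1/2}\|_F^2\le\ell_i .
\]
The vector $(\Omega_i-P^*)e_i$ has covariance $\Omega_i-P^*\preceq\Id$. This matrix has rank $t_i$, because $(\Omega_i-P^*)\Sigma_{S_i}$ is idempotent with trace $t_i$. The third term has mean square at most $Lt_i$. Hence $\E|(W_i-\Omega_i)e_i|^2\le C(\ell_i+t_i)$. Lemma \ref{lem:learn}, the bound $\sum_it_i\le Q$, and \eqref{eq:pilot} give \eqref{eq:Lambda}.

By Chebyshev's inequality, Step 5 selects $\hat\beta_k^s$ with probability at most $C/n_k$. That event is independent of the data, so it contributes at most $C/n_k^2$ to $\E(\hat\beta_k^c-\beta_k-O_k)^2$. On its complement $\hat\I_k^f\ge n_k/(6L)$, and
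\[
\hat\beta_k^c-\beta_k-O_k=\sum_f\bigg\{\frac{V_f}{3\hat\I_k^f}+\frac{T_f(\I_k-3\hat\I_k^f)}{3\hat\I_k^f\I_k}\bigg\},
\]
where $T_f=\sum_{i\in U_k^f}x_{ik}(\Omega_ie_i)_k$ and $V_f=\sum_{i\in U_k^f}x_{ik}[\{(W_i-\Omega_i)e_i\}_k+b_{ik}]$. Conditional independence gives $\E V_f^2\le2\Lambda_k$ and $\E(T_f^2\mid\mathcal G_f)\le n_k$.

Let $\I_k^f=\sum_{i\in U_k^f}(\Omega_i)_{kk}$. The labels are independent, so $\E(\I_k-3\I_k^f)^2\le2n_k$. Since $\Sigma\succeq\Id$, we have $\sum_{i\in U_k}\E(W_i-\Omega_i)_{kk}^2\le\Lambda_k$. Thus both $\E(\hat\I_k^f-\I_k^f)^2$ and $\E(\hat\I_k-\I_k)^2$ are at most $n_k\Lambda_k$. Altogether,
\begin{equation}\label{eq:eps}
n_k\E(\hat\beta_k^c-\beta_k-O_k)^2\le C\varepsilon_k,\qquad\varepsilon_k=(1+\Lambda_k)/n_k .
\end{equation}
By \eqref{eq:Lambda}, $\sum_kn_k\varepsilon_k\le CQ$. Part (ii) follows from (i) and $\I_k\le n_k$.

\paragraph{Part (iii).} Write
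\[
\hat\I_k^{1/2}(\hat\beta_k^c-\beta_k)-\I_k^{1/2}O_k=\hat\I_k^{1/2}(\hat\beta_k^c-\beta_k-O_k)+\{(\hat\I_k/\I_k)^{1/2}-1\}\I_k^{1/2}O_k .
\]
By \eqref{eq:eps}, the bound $\hat\I_k\le n_k$, and the bound on $\E(\hat\I_k-\I_k)^2$, this has mean absolute value at most $C\varepsilon_k^{1/2}$. The summands of $\I_kO_k$ are independent with bounded third moments. The Berry--Esseen theorem puts $\I_k^{1/2}O_k$ within Kolmogorov distance $Cn_k^{-1/2}$ of the standard normal law. Markov's inequality at level $\varepsilon_k^{1/4}$ then bounds the $k$th supremum in (iii) by $C\varepsilon_k^{1/4}$. Jensen's inequality completes the proof. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\paragraph{1. The prior.} The density $\cos^2(\pi t/2)$ on $[-1,1]$ has mean zero, variance $b=1/3-2/\pi^2$ and Fisher information $\pi^2$. Set $\alpha=0$. Draw all $\beta_k$ and all coordinates of $\sqrt{r_k}\,v_k\in\mathbb R^{r_k}$ independently from this density, so that $|v_k|\le1$. For each user and each group, take an independent standard Gaussian vector $u_i$ of the group's dimension. For $k$ in that group, let $e_{ik}$ be $v_k^\top u_i$ plus independent $N(0,2-|v_k|^2)$ noise. Then $\Sigma\succeq\Id$ and $\Sigma_{kk}=2$, so this is a prior on Gaussian models.

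Fix $k$, and write $\beta=\beta_k$, $v=v_k$, $r=r_k$ and $x_i=x_{ik}$. In parts 1 and 2 we condition on all $(\beta_l,v_l)$ with $l\ne k$. For $i\in U_k$ let
\[
\hat u_i=\E(u_i\mid e_{il},\ l\in S_i\setminus\{k\})\sim N(0,H_i),\qquad0\preceq H_i\preceq\Id_r .
\]
The treatments and the outcomes of the other experiments are independent of $(\beta,v)$, and they determine the $\hat u_i$. Given these data and $(\beta,v)$, the $y_{ik}$ are independent with
\[
y_{ik}\sim N(x_i\beta+v^\top\hat u_i,\ s_i),\qquad s_i=2-v^\top H_iv\in[1,2].
\]
In particular $\I_k=\sum_{i\in U_k}1/s_i\in[n_k/2,n_k]$.

\paragraph{2. A van Trees bound.} Put
\[
H=\sum_{i\in U_k}H_i,\qquad B=(r\Id+H)^{-1},\qquad\nu=\tr(BH),\qquad a=B\sum_{i\in U_k}x_i\hat u_i .
\]
Let $p$ be the joint density of $\beta$, $v$ and the $y_{ik}$, given the other data. For $t>0$ let $\psi=\partial_\beta\log p-t\,a^\top\nabla_v\log p$. We may assume that the estimator has finite Bayes risk. The prior vanishes on the boundary, so integration by parts gives $\E\{(\hat\beta_k-\beta)\psi\}=1$. By the Cauchy--Schwarz inequality,
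\begin{equation}\label{eq:vt}
\E\{\I_k(\hat\beta_k-\beta)^2\}\ge1/\E(\psi^2/\I_k)\ge2-\E(\psi^2/\I_k).
\end{equation}
The prior part of $\psi$ has second moment $\pi^2+t^2\pi^2r\E|a|^2$. Given $(\beta,v)$ and the other data, the likelihood part has mean zero and variance
\[
\sum_{j\in U_k}\bigg\{\frac{(x_j-t\,a^\top\hat u_j)^2}{s_j}+\frac{2t^2(a^\top H_jv)^2}{s_j^2}\bigg\}.
\]
We bound the terms in turn. The signs are independent, so $\E(x_ja^\top\hat u_j)=\tr(BH_j)\in[0,1]$ and $\E aa^\top=BHB$. It follows that $r\E|a|^2\le\nu$ and
\[
\sum_j\E(a^\top H_jv)^2\le\E a^\top Ha=\tr\{(BH)^2\}\le\nu .
\]
The Gaussian fourth moment formula gives
\[
\sum_j\E(a^\top\hat u_j)^2=\sum_{i,j}\E(\hat u_i^\top B\hat u_j)^2=\tr\{(BH)^2\}+\sum_i\big[\{\tr(BH_i)\}^2+\tr\{(BH_i)^2\}\big]\le3\nu .
\]
The quantities $s_j$ and $\I_k$ depend only on $v$, and $s_j\I_k\le2n_k$. Therefore
\[
\E(\psi^2/\I_k)\le1-\frac{t\nu}{n_k}+\frac2{n_k}\{(5+\pi^2)t^2\nu+\pi^2\}.
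\]
Take $t=1/60$. Then \eqref{eq:vt} gives
\begin{equation}\label{eq:bayes}
n_k\big[\E\{\I_k(\hat\beta_k-\beta)^2\}-1\big]\ge\nu/120-20 .
\end{equation}

\paragraph{3. Averaging over the other experiments.} It remains to prove $\E\nu\ge c\min\{r,F/r\}$, where $F=F_k^\circ$. We may assume $F>0$. For a random positive semidefinite matrix $Y$ with $\E\tr Y>0$, and for $s>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\E\tr\{Y(s\Id+Y)^{-1}\}\ge\frac{(\E\tr Y)^2}{s\,\E\tr Y+\E\tr Y^2}.
\end{equation}
Take an $r$-spread set of size $F$ within the group, and let $E_i$ be the set of experiments that it pairs with user $i$. Put $M_i=\sum_{l\in E_i}v_lv_l^\top$ and $M=\sum_iM_i$. The noise variances are at most $2$, so the conditional covariance $\Id-H_i$ of $u_i$ is at most $(\Id+M_i/2)^{-1}$. That is,
\[
H_i\succeq H_i':=M_i(2\Id+M_i)^{-1}.
\]
We have $\E(v_l^\top v_{l'})^2\le1/r$ for $l\ne l'$, and $|E_i|\le r$. Hence $\E\tr M_i=b|E_i|$ and $\E\tr M_i^2\le2|E_i|$. By \eqref{eq:cs}, $\E\tr H_i'\ge c|E_i|$.

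The matrix $H'=\sum_iH_i'$ satisfies $H'\preceq M$, so $cF\le\E\tr H'\le F$. Each experiment belongs to at most $r$ of the sets $E_i$, so $\E\tr H'^2\le\E\tr M^2\le rF+F^2/r$. Since $H\succeq H'$, monotonicity of eigenvalues and \eqref{eq:cs} give
\[
\E\nu\ge\E\tr\{H'(r\Id+H')^{-1}\}\ge\frac{cF^2}{2rF+F^2/r}\ge c\min\{r,F/r\}.
\]
Take expectations in \eqref{eq:bayes}, sum over $k$, and divide by $N$. The supremum of the excess is at least its prior mean, which proves the proposition. \hfill$\square$

\subsection{Proofs of Theorems \ref{th:1} and \ref{th:2}}\label{app:thm}

The upper bounds follow from Proposition \ref{prop:upper}(ii). For Theorem \ref{th:1} use choice (A), where $Q\le2N\sqrt\theta$. For Theorem \ref{th:2} use choice (B), where $Q=\sum_kh_k+K$.

\paragraph{Lower bound in Theorem \ref{th:1}.} Let group $j$ consist of the experiments with $2^j\le n_k<2^{j+1}$, and give it $r=2^{j+1}$. Let $m_{ij}$ be the number of experiments of user $i$ in group $j$. For $k$ in this group, no experiment can occur more than $n_k<r$ times among the side observations. Hence $F_k^\circ=\sum_{i\in U_k}\min\{m_{ij}-1,r\}\le r^2$, and
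\[
\sum_k\min\Big\{r_k,\frac{F_k^\circ}{r_k}\Big\}=\sum_k\frac{F_k^\circ}{r_k}\ge\sum_i\sum_j\frac{m_{ij}^2}{m_{ij}+2^{j+1}}-K .
\]
Put $\theta_i=m_i^{-1}\sum_{k\in S_i}\min\{1,m_i/n_k\}\in(0,1]$, so that $\theta=\sum_im_i\theta_i/N$. At least $m_i\theta_i/2$ experiments in $S_i$ have $n_k\le2m_i/\theta_i$, because the others contribute at most $m_i\theta_i/2$ to $m_i\theta_i$. These experiments lie in groups with $2^j\le2m_i/\theta_i$, and the numbers $2^{j+1}$ of such groups add up to at most $8m_i/\theta_i$. The Cauchy--Schwarz inequality over those groups gives
\[
\sum_j\frac{m_{ij}^2}{m_{ij}+2^{j+1}}\ge\frac{(m_i\theta_i/2)^2}{m_i+8m_i/\theta_i}\ge\frac{m_i\theta_i^3}{36}.
\]
By Jensen's inequality, the sum over $i$ is at least $N\theta^3/36$. Apply Proposition \ref{prop:lower}, in which we may take $c\le1$.

\paragraph{Lower bound in Theorem \ref{th:2}.} Use a single group with integer $r$. If $h_k\ge r$, there is an $h_k$-spread set of size at least $h_k^2$. By K\H onig's theorem it splits into $h_k$ matchings, and the $r$ largest show that $F_k(r)\ge r^2$. Proposition \ref{prop:lower} gives $\Ex_2^*\ge(c\,r\,\#\{k:h_k\ge r\}-20K)/N$. Finally, with $h_{\max}=\max_kh_k$,
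\[
\sum_kh_k=\sum_{r=1}^{h_{\max}}\#\{k:h_k\ge r\}\le2\log(2+h_{\max})\max_{r\ge1}\,r\,\#\{k:h_k\ge r\}.
\]
Choosing the maximizing $r$ completes the proof. \hfill$\square$

\end{document}
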